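# Mirror descent for convex programming problems with $\delta$-subgradients: removing the error $\delta$

Claude

*Autonomous unpublished manuscript*

Subgradient methods are a standard tool for large nonsmooth convex problems of the form
$$\min\{f(x):\ x\in Q\subset\mathbb R^n,\ g(x)\le 0\},\tag{1}$$
because their complexity does not depend on $n$. When a subgradient of a convex function $\psi$ is hard to obtain, one may have to work with a *$\delta$-subgradient* $\nabla_\delta\psi(x)$. This is any vector satisfying
$$\psi(y)\ge\psi(x)+\langle\nabla_\delta\psi(x),y-x\rangle-\delta\quad\text{for all }y,\tag{2}$$
where $\delta>0$ is fixed. The typical example is $\psi(x)=\max_{y\in P}\varphi(x,y)$ with the maximizer found only to accuracy $\delta$.

Stonyakin [1] showed that mirror descent with productive and non-productive steps tolerates such information. After $O(\varepsilon^{-2})$ steps it returns a point with
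$$f(\widehat x)-f(x_*)\le\varepsilon+\delta,\qquad g(\widehat x)\le\varepsilon M_g+\delta .$$
Here $x_*$ solves (1) and $M_g$ bounds the $\delta$-subgradients of $g$. The statement of Theorem 1.1 in [1] omits $\delta$, but the bounds above are what its proof and its productivity test give. Bundle methods with a fixed oracle error leave a residual error of the same kind [2, 3].

The methods of [1] also use exact function values: those of $g$ in the productivity test, and those of $f$ to select the output of Algorithms 2 and 3. With exact values one can get below $\delta$ by discarding the $\delta$-subgradients, at a price in the dimension. Gradient-free methods use $O(n\varepsilon^{-2})$ values [4, 5] or $\widetilde O(n^2)$ values [6]; see [7, 8] for recent lower bounds. An inexact gradient can serve as a control variate in such methods [9, 10]. Near a kink, however, a $\delta$-subgradient may be far from the gradient, and then the factor $n$ remains.

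We show that the two kinds of information together remove $\delta$ from both bounds. The cost is governed by a width parameter $W$ in place of the dimension. For $M$-Lipschitz functions one can always take $W=\sqrt n\,M$, and for maxima of $m$ affine functions $W=O(M\sqrt{\ln 2m})$. For any $\varepsilon$, however small compared with $\delta$, our method achieves
$$f(\widehat x)-f(x_*)\le\varepsilon,\qquad g(\widehat x)\le\varepsilon .$$
It takes $O(M^2\varepsilon^{-2})$ mirror steps, $\widetilde O(M^2\varepsilon^{-2})$ $\delta$-subgradients and $\widetilde O(W^2\varepsilon^{-2})$ values, and it does not need to know $W$ (Theorem 1.1). When $\varepsilon/\delta$ is bounded by a constant less than one, the number of values is optimal in the dimension-free sense, up to a squared logarithm (Theorem 1.2). Neither oracle gives such a result on its own (Proposition 1.1).

The idea is that $\delta$-subgradients taken at *other* points can remove the noise from a crude finite-difference estimate of the gradient at the current point. We use several known tools:

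- the switching scheme and its stochastic version [11, 12];
- the generalized conditional gradient method [13];
- recovery of a vector from Gaussian measurements by projecting a linear estimate [14];
- randomized multilevel sums [15, 16].

Compressed sensing has been applied to gradients that are known to be nearly sparse [17]. In our setting the set containing the gradient is unknown and is accessible only through the inexact oracle. The connection between smoothing error and the mean width of a set of subgradients appears in [18].

Throughout, $|\cdot|$ is the Euclidean norm and $Z$ is a standard Gaussian vector in $\mathbb R^n$. The set $Q$ is closed and convex, and $f,g:\mathbb R^n\to\mathbb R$ are convex and $M$-Lipschitz. At any point we may request a value or a $\delta$-subgradient of $f$ or $g$.

As in the first footnote of [1], we take (2) to hold on the whole space, which forces $|\nabla_\delta\psi|\le M$. An oracle restricted to $Q$ is treated in Corollary 1.2. The oracle may choose its answers adversarially, knowing the whole history but not our future random draws.

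Let $W\ge M$ be any number such that
$$\mathbb E\,\psi\Big(x+\frac{\delta}{W}Z\Big)\le\psi(x)+\delta\qquad\text{for all }x\in Q,\ \psi\in\{f,g\}.\tag{3}$$
Since $\mathbb E|Z|\le\sqrt n$, the choice $W=\sqrt n\,M$ is always admissible. By (2) and (3), the set of all $\delta$-subgradients at a point of $Q$ has Gaussian width $\mathbb E\sup_v\langle v,Z\rangle\le2W$.

We first describe the denoising procedure. It is deterministic and uses no function values.

> **Algorithm 1.** Denoising by $\delta$-subgradients
>
> **Input:** $\psi$, a point $x$, a vector $y$, $\mu>0$, an integer $T\ge1$.
>
> 1. Set $w_0=0$.
> 2. For $j=0,\dots,T-1$ put $\alpha_j=2/(j+2)$ and
> $$z_j=\frac{y-w_j}{\mu},\qquad v_j=\nabla_\delta\psi(x+z_j),\qquad w_{j+1}=(1-\alpha_j)w_j+\alpha_jv_j.$$
>
> **Output:** $s=w_T$.

**Lemma 1.1.** *Let $q$ be an exact subgradient of $\psi$ at $x$, and put $B(z)=\psi(x+z)-\psi(x)-\langle q,z\rangle$. Then $|s|\le M$, and for every decomposition $y-q=\mu z+\xi$,*
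$$|s-q|^2\le4|\xi|^2+4\mu\big(B(z)+\delta\big)+\frac{32M^2}{T}.\tag{4}$$

The noise $\mu z$ enters (4) only through $B(z)$, so its norm may be large. The error $\delta$ is multiplied by $\mu$, which we are free to choose.

*Proof.* The output is a convex combination of the $v_j$, so $|s|\le M$. Define the convex functions
$$e(w)=\sup_z\{\langle w,z\rangle-\psi(x+z)+\psi(x)\},\qquad \Phi(w)=\mu e(w)+\tfrac12|y-w|^2 .$$

1) Apply (2) at $x+z_j$, and then the subgradient inequality at $x$:
$$e(v_j)\le\langle v_j,z_j\rangle-\psi(x+z_j)+\psi(x)+\delta\le\langle v_j-q,z_j\rangle+\delta .$$
Thus $\mu e(v_j)\le\langle v_j-q,y-w_j\rangle+\mu\delta$. Using convexity of $e$, expanding the square and noting that $|v_j-w_j|\le2M$, we get
$$\Phi(w_{j+1})\le(1-\alpha_j)\Phi(w_j)+\alpha_j\Big(\tfrac12|y-w_j|^2-\langle y-w_j,q-w_j\rangle+\mu\delta\Big)+2\alpha_j^2M^2 .$$
For $j=0$ the first term is absent. The expression in the large parentheses is at most $\frac12|y-q|^2+\mu\delta$.

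Hence $\Gamma_j=\Phi(w_j)-\frac12|y-q|^2-\mu\delta$ satisfies $\Gamma_1\le2M^2$ and $\Gamma_{j+1}\le(1-\alpha_j)\Gamma_j+2\alpha_j^2M^2$. By induction, $\Gamma_j\le8M^2/(j+2)$.

2) The bound on $\Gamma_T$ gives
$$\tfrac12|s-q|^2\le\mu\big(\langle z,s-q\rangle-e(s)\big)+\langle\xi,s-q\rangle+\mu\delta+\frac{8M^2}{T}.$$
By the definition of $e$, we have $\langle z,s-q\rangle-e(s)\le B(z)$. Also $\langle\xi,s-q\rangle\le|\xi|^2+\frac14|s-q|^2$. This proves (4). $\square$

Let $d$ be a prox-function on $Q$ that is 1-strongly convex with respect to $|\cdot|$, and let $V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle$. For any vector $G$, the mirror step
$$x^+=\mathrm{Mirr}_x(hG)=\arg\min_{u\in Q}\{h\langle G,u\rangle+V(u,x)\}$$
satisfies the standard inequality (see [12])
$$h\langle G,x-u\rangle\le\tfrac12h^2|G|^2+V(u,x)-V(u,x^+),\qquad u\in Q.\tag{5}$$

Suppose that $V(x_*,x^0)\le\Theta_0^2$ and $0<\varepsilon\le M\Theta_0$. A point $x\in Q$ is an *$\varepsilon$-solution* if $f(x)-f(x_*)\le\varepsilon$ and $g(x)\le\varepsilon$. We use the following parameters, none of which involves $W$. The constants are not optimized.
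$$N=\Big\lceil\frac{3200M^2\Theta_0^2}{\varepsilon^2}\Big\rceil,\qquad L=\Big\lceil\log_2\frac{16M\Theta_0}{\varepsilon}\Big\rceil,\qquad \rho_l=2^{-l}M,\qquad p_l=\min\{1,L4^{-l}\},$$
$$\beta=\frac1{32N},\qquad b_0=\Big\lceil4\ln\frac L\beta\Big\rceil,\qquad\lambda=\frac{\min\{\delta,\varepsilon/4\}}{2M},\qquad\omega=\frac{\rho_L}{100},\qquad t_i=\frac{\beta\lambda\omega}{4n^3Mi^2}.$$
Note that $L\ge4$, $p_0=p_1=1$ and $b_0=O(L)$.

Given $x\in Q$, let $x'=x+\lambda U$ with $U$ uniform in the unit ball. Almost surely $q=\nabla\psi(x')$ exists. The $i$-th *probe* at $x'$ draws a new Gaussian vector $Z$ and returns the pair $(Z,D)$, where
$$D=\frac{\psi(x'+t_iZ)-\psi(x')}{t_i}.$$

**Lemma 1.2.** *With probability at least $1-\beta$, all probes at $x'$ satisfy*
$$|D-\langle q,Z\rangle|\,(1+|Z|)\le\omega.\tag{6}$$

*Proof.* Let $\psi_\lambda(x)=\mathbb E\psi(x+\lambda U)$. By the divergence theorem,
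$$\nabla\psi_\lambda(x)=\mathbb E\nabla\psi(x+\lambda U)=\frac n\lambda\,\mathbb E[\psi(x+\lambda S)S],$$
where $S$ is uniform on the unit sphere. So $\nabla\psi_\lambda$ is $(nM/\lambda)$-Lipschitz.

For fixed $Z$, the difference $D-\langle q,Z\rangle$ is nonnegative by convexity, and its mean over $U$ is at most $nMt_i|Z|^2/(2\lambda)$. Since $\mathbb E[|Z|^2(1+|Z|)]\le3n^2$, Markov's inequality shows that the $i$-th probe violates (6) with probability at most $3\beta/(8i^2)$. These numbers sum to less than $\beta$. $\square$

The next procedure halves the error of a gradient estimate at each level. It chooses the number of probes adaptively and visits the expensive levels only rarely.

> **Algorithm 2.** A nearly unbiased subgradient
>
> **Input:** $\psi\in\{f,g\}$, $x\in Q$.
>
> 1. Draw $x'=x+\lambda U$. Set $s_0=0$, $G=0$, $l=1$.
> 2. Toss a new coin, and stop with probability $1-p_l/p_{l-1}$. Otherwise set $\rho=\rho_{l-1}$ and $b=b_0+4^l$.
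> 3. Double $b$. Using $b$ new probes, form
> $$y=s_{l-1}+\frac1b\sum\big(D-\langle s_{l-1},Z\rangle\big)Z.$$
> 4. Let $s_l$ be the output of Algorithm 1 for $\psi,x',y$, with $\mu=\rho^2/(20000\,\delta)$ and $T=6400M^2/\rho^2$.
> 5. Using $b$ further probes, test whether $\frac1b\sum(D-\langle s_l,Z\rangle)^2\le\rho^2/16$. If not, go to step 3.
> 6. Add $(s_l-s_{l-1})/p_l$ to $G$. If $l=L$, stop. Otherwise increase $l$ by one and go to step 2.
>
> **Output:** $G$.

For the analysis we introduce a *guarded* version of Algorithm 2, which knows $q$ and makes two kinds of corrections:

- if a probe violates (6), its $D$ is replaced by $\langle q,Z\rangle$;
- if $s_l$ passes the test although $|s_l-q|>\rho_l$, it is replaced by $q$.

The two versions coincide until the first correction. In the guarded version (6) always holds. Moreover, $|s_l|\le M$ and $|s_l-q|\le\rho_l$ for $l=0$ and for every completed level.

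**Lemma 1.3.** *The guarded version makes a correction with probability at most $2\beta$. Its output satisfies $\mathbb E|G|^2\le49M^2$ and*
$$\langle\mathbb EG,x-u\rangle\ge\psi(x)-\psi(u)-\frac\varepsilon4-\frac{\varepsilon|x-u|}{16\Theta_0}\qquad\text{for all }u.\tag{7}$$
*In expectation it uses $O(L^2W^2/M^2)$ values and $O(L^2\ln(2W/M))$ $\delta$-subgradients.*

*Proof.* Call one pass through steps 3–5 an *attempt*. In parts 1) and 2), probabilities are conditional on everything that precedes the attempt, including $x'$.

1) We show that an attempt with $b\ge b_*:=10^9W^2/\rho^2$ passes the test with probability at least $9/10$.

Write $r=q-s_{l-1}=|r|a$ with $|a|=1$; here $|r|\le\rho$. Decompose the directions used in step 3 as $Z_i=\zeta_ia+Z_i^\perp$ with $Z_i^\perp\perp a$, and put
$$\chi=\frac1b\sum\zeta_i^2,\qquad H=\frac{\sum\zeta_iZ_i^\perp}{\sqrt{b\chi}},\qquad\sigma=|r|\sqrt{\chi/b}.$$
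The $\zeta_i$ are independent of the $Z_i^\perp$, so $H$ is a standard Gaussian vector in $a^\perp$. Since $\frac1b\sum\langle r,Z_i\rangle Z_i=\chi r+\sigma H$, inequality (6) gives
$$y-q=\sigma H+\xi,\qquad|\xi|\le|\chi-1|\rho+\rho/100 .$$

Let $\tau=\delta/W$, and let $B$ be the function of Lemma 1.1 at the point $x'$. It is convex and nonnegative, and $B(0)=0$. Adding an independent Gaussian component along $a$ turns $H$ into $Z$. Therefore Jensen's inequality and (3) give
$$\mathbb EB(\tau H)\le\mathbb EB(\tau Z)=\mathbb E\psi(x'+\tau Z)-\psi(x')\le\delta+2M\lambda\le2\delta .$$
By the inequalities of Markov and Chebyshev, with probability at least $1-1/12-3200/b$ we have
$$B(\tau H)\le24\delta,\qquad|\chi-1|\le1/40 .$$
On this event $|\xi|\le0.035\rho$ and $\sigma\le\rho^2/(20000W)=\mu\tau$. The latter implies $B(\sigma H/\mu)\le B(\tau H)$. Lemma 1.1 with $z=\sigma H/\mu$ now yields
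$$|s_l-q|^2\le(0.0049+0.005+0.005)\rho^2<\rho^2/64 .$$

By (6), the square root of the test statistic differs from $|s_l-q|\sqrt{\chi'}$ by at most $\rho/100$. Here, given $s_l$, the variable $b\chi'$ is chi-square with $b$ degrees of freedom. If $|s_l-q|\le\rho/8$ and $\chi'\le2$, the test is passed. The total probability of failure is at most $1/12+3202/b<1/10$.

2) Now let $b$ be arbitrary. If $|s_l-q|>\rho_l=\rho/2$, passing the test requires $\sqrt{\chi'}\le0.52$, and hence $\chi'\le0.28$. By the Chernoff bound, this has probability at most $(0.28\,e^{0.72})^{b/2}\le e^{-b/4}$.

The $j$-th attempt at a level has $b\ge2^jb_0$. So a correction of the second kind occurs with probability at most
$$L\sum_{j\ge1}e^{-2^jb_0/4}\le Le^{-b_0/4}\le\beta .$$
Together with Lemma 1.2, this proves the first claim.

3) Let $I_l$ be the indicator that level $l$ is executed, with $I_0=1$. Then $\mathbb EI_l=p_l$. The coin for level $l$ is tossed after $s_{l-1}$ is known, so
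$$\mathbb E\frac{I_l(s_{l-1}-q)}{p_l}=\mathbb E\frac{I_{l-1}(s_{l-1}-q)}{p_{l-1}} .$$
The expectation of $G=\sum_lI_l(s_l-s_{l-1})/p_l$ therefore telescopes:
$$\mathbb EG=\mathbb Eq+\mathbb E\frac{I_L(s_L-q)}{p_L}.$$
The last term has norm at most $\rho_L\le\varepsilon/(16\Theta_0)$. The subgradient inequality at $x'$ gives $\langle q,x-u\rangle\ge\psi(x)-\psi(u)-2M\lambda$, and $2M\lambda\le\varepsilon/4$. This proves (7).

4) Let $J\ge1$ be the last executed level. The levels with $p_l=1$ are always executed, and their contributions to $G$ telescope to a vector of norm at most $M$. Any other executed level contributes a vector of norm at most $3\rho_l/p_l=3M2^l/L$. Hence
$$|G|\le M+\frac{6M2^J}{L},\qquad\mathbb E4^J\le\sum_{l=1}^L4^lp_l\le L^2 .$$
Minkowski's inequality gives $\mathbb E|G|^2\le49M^2$.

5) At level $l$, the batch size reaches $b_*$ within $O(\ln(2W/M))$ attempts. From then on it doubles with each failure, and each failure has conditional probability at most $1/10$. An executed level thus uses, in expectation, $O(b_0+4^lW^2/M^2)$ probes and $O(4^l\ln(2W/M))$ $\delta$-subgradients. Multiplying by $p_l$ and summing over $l\le L$ gives the stated costs. $\square$

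We can now state the method and the main result.

> **Algorithm 3.** Mirror descent with corrected $\delta$-subgradients
>
> **Input:** $\varepsilon$, $\delta$, $M$, $\Theta_0$, $x^0$. Put $h=\varepsilon/(100M^2)$ and $I=\emptyset$.
>
> For $k=0,\dots,N-1$:
>
> 1. If $g(x^k)\le\varepsilon$, set $\psi_k=f$ and add $k$ to $I$ (a productive step). Otherwise set $\psi_k=g$ (a non-productive step).
> 2. Compute $G_k$ by Algorithm 2 for $\psi_k$ and $x^k$.
> 3. Set $x^{k+1}=\mathrm{Mirr}_{x^k}(hG_k)$.
>
> **Output:** the point $\widehat x$ with the least value of $f$ among $x^k$, $k\in I$ (or $x^0$ if $I=\emptyset$).

**Theorem 1.1.** *Let $\delta>0$ and $0<\varepsilon\le M\Theta_0$, and let $W\ge M$ satisfy (3). With probability at least $3/4$, Algorithm 3 returns a point $\widehat x\in Q$ with*
$$f(\widehat x)-f(x_*)\le\varepsilon,\qquad g(\widehat x)\le\varepsilon ,$$
*after $N=O(M^2\Theta_0^2/\varepsilon^2)$ mirror steps and at most*
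$$C\,\frac{W^2\Theta_0^2}{\varepsilon^2}\,L^2\ \text{ values},\qquad C\,\frac{M^2\Theta_0^2}{\varepsilon^2}\,L^2\ln\frac{2W}M\ \ \ \delta\text{-subgradients}.$$
*Here $L=\lceil\log_2(16M\Theta_0/\varepsilon)\rceil$ and $C$ is an absolute constant.*

*Proof.* 1) First run the method with the guarded version of Algorithm 2. Put $V_k=V(x_*,x^k)$. Let $\theta$ be the first $k$ for which $x^k$ is an $\varepsilon$-solution, or $V_k>8\Theta_0^2$, or $k=N$.

For $k<\theta$ we have $|x^k-x_*|\le4\Theta_0$ and $\psi_k(x^k)-\psi_k(x_*)>\varepsilon$. On a productive step the second inequality holds because $x^k$ is not an $\varepsilon$-solution. On a non-productive step it holds because $g(x^k)>\varepsilon$ and $g(x_*)\le0$.

Let $\mathbb E_k$ denote expectation given the history before step $k$. For $k<\theta$, inequality (7) gives $\langle\mathbb E_kG_k,x^k-x_*\rangle\ge\varepsilon/2$. Then (5) gives
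$$\mathbb E_kV_{k+1}\le V_k-\frac{h\varepsilon}2+\frac{49h^2M^2}2\le V_k-\frac{\varepsilon^2}{400M^2}.$$

2) Summing up to the bounded stopping time $\theta$, we obtain
$$\mathbb E\Big[V_\theta+\frac{\theta\varepsilon^2}{400M^2}\Big]\le\Theta_0^2 .$$
If none of $x^0,\dots,x^{N-1}$ is an $\varepsilon$-solution, the nonnegative variable in brackets is at least $8\Theta_0^2$. This event therefore has probability at most $1/8$. Outside it, some productive iterate is an $\varepsilon$-solution, and hence so is $\widehat x$.

3) By Lemma 1.3, the guarded run uses $O(NL^2W^2/M^2)$ values and $O(NL^2\ln(2W/M))$ $\delta$-subgradients in expectation. Each count exceeds 32 times its expectation with probability at most $1/32$. The actual run differs from the guarded one with probability at most $2\beta N=1/16$. The exceptional probabilities add up to $1/8+2/32+1/16=1/4$. $\square$

Values are exact, so the outputs of several runs can be compared. For $j=1,2,\dots$, make $\lceil\log_4(1/\eta)\rceil$ runs truncated at $2^j$ oracle calls, and keep the best point with $g\le\varepsilon$. This reduces the failure probability to $\eta\le1/4$ at the price of a factor $O(\ln(1/\eta))$, still without knowledge of $W$.

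Next we show that the factor $W^2$ is necessary as soon as $\varepsilon<\delta$, even if exponentially many $\delta$-subgradients are allowed. We take $Q=\{|x|\le R\}$, $d=\frac12|\cdot|^2$ and $x^0=0$, so that $\Theta_0^2=R^2/2$.

**Theorem 1.2.** *Let $0<\varepsilon<\delta$ and $W\ge M\ge3\varepsilon/R$, and suppose that*
$$K:=\Big(1-\frac\varepsilon\delta\Big)^2\frac{W^2R^2}{10^4\varepsilon^2}\ge1 .$$
*There is a dimension $n$ with the following property. For every randomized method using at most $K$ values and at most $e^K$ $\delta$-subgradients, there are a convex $M$-Lipschitz function $f$ satisfying (3) and a $\delta$-subgradient oracle such that, with $g\equiv0$, the method finds an $\varepsilon$-solution with probability less than $1/10$.*

*Proof.* 1) Put
$$\delta'=\min\{\delta,2\varepsilon\},\qquad\Delta=\frac{\varepsilon+\delta'}2,\qquad\gamma=\frac\Delta R,\qquad\kappa=\frac{\Delta-\varepsilon}\Delta=\frac{\delta'-\Delta}\Delta,\qquad n=\Big\lfloor\frac{W^2}{4\gamma^2}\Big\rfloor .$$
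Then $\frac13(1-\varepsilon/\delta)\le\kappa\le\frac13$ and $2\gamma\le3\varepsilon/R\le M$. It follows that $n\ge W^2R^2/(18\varepsilon^2)$ and $\kappa^2n\ge61K$.

For a unit vector $a$, define
$$f_0(x)=-\Delta+2\gamma\max\{|x|-R,0\},\qquad f_a(x)=\max\{\gamma\langle a,x\rangle,f_0(x)\}.$$
The function $f_a$ is convex and $2\gamma$-Lipschitz. It satisfies (3) because $2\gamma\sqrt n\le W$. On $Q$ it equals $\gamma\langle a,x\rangle$, with minimum $-\Delta$.

2) Call $x\ne0$ *revealing* if $|\langle a,x\rangle|\ge\kappa|x|$. Every $\varepsilon$-solution satisfies $\langle a,x\rangle\le-\kappa R$ and is therefore revealing. If $x$ is not revealing, then
$$\gamma\langle a,x\rangle\le\kappa\gamma|x|\le\kappa\Delta+2\gamma\max\{|x|-R,0\}=f_0(x)+\delta' .$$
Since $f_0\le f_a$ everywhere, a subgradient of $f_0$ at such a point is a $\delta$-subgradient of $f_a$. Fix a selection of subgradients of $f_0$. Our oracle returns this selection at non-revealing points and an exact subgradient of $f_a$ elsewhere.

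3) Fix the random seed of the method and draw $a$ uniformly from the sphere. Consider a fictitious run, with the same budgets, in which values are correct but every subgradient request is answered from $f_0$. It coincides with the real run until the first revealing subgradient request. So success of the real run implies that one of at most $e^K+1$ points of the fictitious run is revealing, namely a subgradient request or the output.

Orthonormalize the value requests of the fictitious run as they arrive, and pad the system to $e_1,\dots,e_j$ with $j=\lfloor K\rfloor$. The whole run is determined by the numbers $\langle a,e_i\rangle$, and each $e_i$ is determined by the earlier ones. Let $\Pi$ be the projector onto the span of the $e_i$.

By rotation invariance and induction on $i$, these numbers are distributed as the first $j$ coordinates of a uniform unit vector. Given them, the direction of $a-\Pi a$ is uniform in the orthogonal complement. Markov's inequality gives
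$$\mathbb P\big(|\Pi a|\ge\kappa/2\big)\le\frac{4j}{\kappa^2n}\le\frac4{61}.$$
For each nonzero point $x$ among those listed, the spherical cap bound gives
$$\mathbb P\big(|\langle a-\Pi a,x\rangle|\ge\kappa|x|/2\big)\le2e^{-(n-j)\kappa^2/8}\le2e^{-7.5K}.$$
Thus the success probability is at most $4/61+2(e^K+1)e^{-7.5K}<1/10$. Averaging over the seed, we find a vector $a$ with the required property. $\square$

Letting $W\to\infty$, we see that no method with dimension-free complexity can improve the term $\delta$ of [1] on the whole Lipschitz class. Some parameter such as $W$ must therefore enter. The next statement shows that both oracles are needed, even in the most favourable case $W=M$.

**Proposition 1.1.** *Consider problems with $W=M$ and $g\equiv0$.*

*(a) A method that uses only values and finds an $(MR/2)$-solution on the ball of radius $R$ with probability at least $1/2$ needs at least $n/8-1$ of them.*

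*(b) A method that uses only $\delta$-subgradients cannot guarantee an accuracy $\varepsilon<\delta/2$ with probability above $1/2$, whatever the number of calls.*

*Proof.* (a) Take $f(x)=M\langle a,x\rangle$ with $a$ uniform on the sphere. Let $\Pi$ project onto the span of the $j$ requests and the output. As above, $\mathbb E|\Pi a|^2\le(j+1)/n$. Success implies $|\Pi a|\ge1/2$, so it has probability at most $4(j+1)/n$.

(b) On $Q=\mathbb R$ take $f_\pm(x)=|Mx\pm\delta/2|$. Both functions differ from $M|x|$ by at most $\delta/2$, so $M\operatorname{sign}x$ is a $\delta$-subgradient of both. Their minima are zero and $f_++f_-\ge\delta$. Hence they have no common $\varepsilon$-solution. $\square$

We now apply Theorem 1.1 to maxima of smooth functions, the class considered in the corollary of [1].

**Corollary 1.1.** *Suppose that each of $f,g$ has the form $\max_{y\in P}\varphi(x,y)$, where every $\varphi(\cdot,y)$ is convex and $M$-Lipschitz and has a $\Lambda$-Lipschitz gradient. Suppose also that $\mathbb E\sup_{y\in P}\langle\nabla_x\varphi(x,y),Z\rangle\le w$ for all $x\in Q$. Then Theorem 1.1 holds with*
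$$W=\max\{M,\ 2w,\ \sqrt{n\Lambda\delta}\}.$$
*In particular, if $P$ has at most $m$ elements, an $\varepsilon$-solution is found with probability at least $3/4$ in*
$$O\Big(\frac{(M^2\ln2m+n\Lambda\delta)\,\Theta_0^2}{\varepsilon^2}\,L^2\Big)$$
*oracle calls. For affine pieces this bound depends neither on $n$ nor on $\delta$.*

*Proof.* Smoothness gives
$$\psi(x+\tau Z)\le\psi(x)+\tau\sup_y\langle\nabla_x\varphi(x,y),Z\rangle+\tfrac12\Lambda\tau^2|Z|^2 .$$
For $\tau=\delta/W$, each of the last two terms has expectation at most $\delta/2$, so (3) holds. For finite $P$, the usual bound on a Gaussian maximum allows $w=M\sqrt{2\ln m}$. Finally, $M^2\ln(2W/M)=O(W^2)$, so the bound on the number of values dominates. $\square$

It remains to treat an oracle that is available only on $Q$. We use an extension by the perspective transform, a device known from bandit convex optimization [19].

**Corollary 1.2.** *Let $f,g,W$ be as in Theorem 1.1. Suppose that the oracle answers only at points of $Q$, with vectors of norm at most $M$ that satisfy (2) only for $y\in Q$. Let $Q$ be compact with $0$ in its interior, and let $\nu$ be its gauge. Let $r$ and $R$ be its inner and outer radii about $0$, and put $A=MR+\delta$. Then the conclusion of Theorem 1.1 holds for Algorithm 3 applied to suitable extensions of $f|_Q$ and $g|_Q$, with $\delta,M,W$ replaced by*
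$$2\delta,\qquad M'=M+5A/r,\qquad W'=2W+13A\,\mathbb E\nu(Z).$$
*For a polytope with $m'$ facets, $\mathbb E\nu(Z)\le\sqrt{2\ln m'}/r$.*

*Proof.* 1) Let $\psi\in\{f,g\}$. Subtracting a constant, to be added back afterwards, assume that $\psi(0)=0$. Put $\pi=\pi(x)=\max\{1,\nu(x)\}$ and
$$\bar\psi(x)=\pi\psi(x/\pi)+2A(\pi-1),\qquad\widetilde\psi(x)=\max\{\bar\psi(x),\ 5A(\pi-1)-A\}.$$
If $\ell$ is affine and $-2A\le\ell(0)\le0$, the same transform $\bar\ell=\ell+(\ell(0)+2A)(\pi-1)$ is convex. Exact tangents of $\psi$ at points of $Q$ satisfy this condition, and $\bar\psi$ is the supremum of their transforms.

Hence $\widetilde\psi$ is convex and $M'$-Lipschitz, and it equals $\psi$ on $Q$. Since $\bar\psi\le\psi+2A(\pi-1)$ and $\psi\ge-A\pi$, we also have
$$\widetilde\psi\le\psi+6A(\pi-1).\tag{8}$$

2) If the second term in the definition of $\widetilde\psi(x)$ attains the maximum, its subgradient is an exact subgradient of $\widetilde\psi$. This is always the case for $\pi\ge2$, because $\bar\psi\le A+3A(\pi-1)$.

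Otherwise $\pi<2$. Call the oracle at $u=x/\pi$ and put $\ell(y)=\psi(u)-\delta+\langle\nabla_\delta\psi(u),y-u\rangle$. Then $\ell\le\psi$ on $Q$ and $-2A\le\ell(0)\le0$. So $\bar\ell$ is a convex minorant of $\widetilde\psi$ with $\bar\ell(x)=\widetilde\psi(x)-\pi\delta$. Any subgradient of $\bar\ell$ at $x$ is thus a $2\delta$-subgradient of $\widetilde\psi$ on the whole space.

Each call for $\widetilde\psi$ costs one value and at most one $\delta$-subgradient of $\psi$ on $Q$.

3) Let $x\in Q$ and $\tau=2\delta/W'\le\delta/W$. The function $t\mapsto\mathbb E\psi(x+tZ)$ is even and convex, hence nondecreasing for $t\ge0$. Also $\pi(x+\tau Z)-1\le\tau\nu(Z)$. By (3) and (8),
$$\mathbb E\widetilde\psi(x+\tau Z)-\widetilde\psi(x)\le\delta+6A\tau\,\mathbb E\nu(Z)\le2\delta .$$
Finally, $\nu$ dominates the positive part of a linear form of norm $1/r$. So $\mathbb E\nu(Z)\ge1/(r\sqrt{2\pi})$ and $W'\ge M'$. For a polytope, $\nu$ is a maximum of $m'$ linear forms of norm at most $1/r$, which gives the last claim. $\square$

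Unlike the methods of [1], Algorithm 3 is randomized and measures $M$ and $W$ in the Euclidean norm. For accuracies well above $\delta$, those methods remain preferable. We do not know whether the factor $L^2$ between Theorems 1.1 and 1.2 can be removed.
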